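\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\title{A Threshold Theorem for Stochastic Optimization\\ with Faulty Forward-Backward Passes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How many corrupted forward and backward computations can training absorb without slowing down? Kong, Zhang and Yuan showed that SGD keeps its rate when $O(\sqrt T)$ of its $T$ passes are corrupted, and only $O(1)$ under the Polyak--\L{}ojasiewicz (PL) condition. We prove that, when computations can be replayed, the limit is one half of all computations. Any fraction $q<1/2$ may return arbitrary values, at times chosen by an adversary who knows the entire past. The error-free non-convex and PL rates are still attained, with no error floor and no extra logarithmic factor in $T$, although the checks run on the same faulty hardware. At $q=1/2$ no method converges. We also determine the cost of this protection. It is a factor $1+\Theta(\sqrt q)$ when a small fraction $q$ of the passes is faulty, and a factor $\Theta(\ln N)$ when a constant fraction of the individual operator evaluations in a depth-$N$ model is faulty. Without replay, or if a fault can be aimed at the current input, the optimal budgets drop to $\Theta(T^{3/4})$ and $\Theta(T^{1/2})$.
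\end{abstract}

\section{Introduction}
We consider the minimization of a loss composed of $N$ operators,
\begin{equation}\label{eq:problem}
\min_{w}\ \ell(w):=\E_{x\sim\mathcal D}[\mathcal F(x;w)]+\mathcal R(w),\qquad
\mathcal F(x;w)=y_N,\quad y_i=f_i(y_{i-1},w_i),\quad y_0=x.
\end{equation}
Here $w=(w_1,\dots,w_N)$, and $\mathcal R$ is a regularizer whose gradient is known exactly. Each operator may also read the sample $x$, as a loss layer reads a label.

\subsection{Motivating Examples}
\textbf{Example 1: Silent data corruption.} Processors sometimes return wrong results without signalling an error~\cite{dixit}. This is a recognized problem in the training of large models~\cite{altenbernd,xia}. Running everything twice doubles the cost, and it misses a fault that repeats itself.

\textbf{Example 2: Unstable periods.} A device that overheats or loses voltage can be wrong for a long stretch. Checks made during that stretch are as unreliable as the work they check. They may approve a bad gradient or reject a good checkpoint.

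\subsection{SGD with Faulty Forward and Backward Passes}
Kong, Zhang and Yuan~\cite{kong} model such events by perturbing the chain rule:
\begin{equation}\label{eq:pass}
\tilde y_i=f_i(\tilde y_{i-1},w_i)+\delta_i,\qquad
\tilde v_{i-1}=\nabla_1f_i(\tilde y_{i-1},w_i)^\top\tilde v_i+\varepsilon_i,\qquad
\tilde u_i=\nabla_2f_i(\tilde y_{i-1},w_i)^\top\tilde v_i,
\end{equation}
with $\tilde v_N=1$. Suppose that perturbations of size $O(1)$ occur $Q$ times in $T$ iterations. Their Corollary~4 shows that SGD retains its non-convex rate if $Q=O(\sqrt T)$, and its PL rate if $Q=O(1)$. Their budgets for forward perturbations stay the same even under a zero-mean assumption. Hardware with a fixed fault rate, however small, has $Q$ proportional to $T$ and eventually exceeds both budgets.

\subsection{Open Questions, Theoretical Challenges, and Contributions}
\subsubsection{Open questions}
The budgets in~\cite{kong} are sufficient conditions for one algorithm. They leave three questions.
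\begin{itemize}
\item[\textbf{Q1.}] \textbf{(Threshold)} Can any method keep the error-free rate under a constant fault rate, and up to which rate?
\item[\textbf{Q2.}] \textbf{(Overhead)} How much extra computation does this take?
\item[\textbf{Q3.}] \textbf{(Necessity)} Which properties of the faults and of the method decide the answer?
\end{itemize}

\subsubsection{Theoretical challenges}
Three obstacles arise. (1) \textbf{Exact repair is too expensive.} Even under independent faults, getting $T$ answers right takes $\Omega(T\ln T)$ evaluations~\cite{feige}. At constant overhead many wrong gradients stay in use, and their bias has to be removed without finding them. (2) \textbf{Nothing can be trusted to check.} A burst corrupts the checks along with the work. Old work must therefore remain open to revision, but there is no time to redo it. (3) \textbf{Rollback creates bias.} An adversary who can trigger rollbacks can choose which random samples survive, even when every surviving computation is correct.

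\subsubsection{Contributions}
\begin{itemize}
\item[\textbf{C1.}] For every fault rate $q<1/2$, we supply any gradient method with gradients as accurate on average as fault-free minibatches, at a cost factor independent of $T$ (Theorem~\ref{thm:main}). This gives the rates $O(T^{-1/2})$ for non-convex objectives and $O(T^{-1})$ under the PL condition (Theorems~\ref{thm:nc} and~\ref{thm:pl}). The threshold $1/2$ is exact (Theorem~\ref{thm:budget}).
\item[\textbf{C2.}] The optimal cost factor is $1+\Theta(\sqrt q)$ for rare faulty passes, and $\Theta(\ln N)$ for a constant fault rate per operator (Theorems~\ref{thm:main}, \ref{thm:rare} and~\ref{thm:lower}).
\item[\textbf{C3.}] Replay is necessary, and so is our one restriction on the timing of faults. Without either, the optimal budgets are $\Theta(T^{3/4})$ and $\Theta(T^{1/2})$ (Theorem~\ref{thm:budget} and Table~\ref{tab}).
\end{itemize}

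\textbf{Organization.} Sections~\ref{sec:related} and~\ref{sec:prelim} cover earlier work and the model. Section~\ref{sec:error} constructs the method and bounds its error. Section~\ref{sec:conv} derives convergence rates, Section~\ref{sec:cond} proves the lower bounds, and Section~\ref{sec:end} concludes.

\section{Related Works}\label{sec:related}
\textbf{Byzantine-robust optimization.} A constant fraction of corrupted gradients can be tolerated when they come from a fixed set of workers, whose histories can be tracked~\cite{alistarh,karimireddy}. Dorfman et al.~\cite{dorfman} allow this set to change in $O(\sqrt T)$ rounds. DRACO and DETOX replicate gradient computations and assume a bound on the number of bad workers in every round~\cite{draco,detox}. Gupta and Vaidya~\cite{gupta} use occasional random replication to identify and remove bad workers. Our model has one device, no source to remove, and only a global bound on faults. A constant fraction of the whole run may be corrupted without interruption.

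\textbf{Reliable computation and interactive coding.} Voting over unreliable components goes back to von Neumann~\cite{vn}. Our rule of advancing or retreating by one step comes from Schulman~\cite{schulman} and Feige et al.~\cite{feige}. Acting with a probability given by a vote's margin is the randomized form of Forney's generalized minimum distance decoding~\cite{forney}. An overhead $1+O(\sqrt q)$ also appears in interactive coding~\cite{haeupler}. There, the parties can hash their histories to test agreement. No such test tells us whether stored gradients are correct. We replace it with sampled tests that tolerate a controlled density of errors.

\textbf{Double sampling and multilevel estimation.} Tenenbein~\cite{tenenbein} corrects a fallible classifier by passing a subsample to an infallible one. We have no infallible evaluator, so we audit the audits, using the telescoping sums of multilevel Monte Carlo~\cite{giles,rhee}. The new difficulty is that an adversary observes the subsamples and can force them to be redrawn.

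\section{Preliminaries}\label{sec:prelim}
\subsection{Notations}
Write $u(x;w)=\nabla_w\mathcal F(x;w)$ and $\bar u(w)=\E_x u(x;w)$. For a scalar random variable, $\|X\|_{L^2}=(\E X^2)^{1/2}$. The letters $C,c$ denote absolute positive constants, and $C_q,c_q$ depend only on $q$.

A \emph{call} is one evaluation on the unreliable hardware. Computing $u(x;w)$ takes a sequence of $M$ calls, whose inputs are determined by $x$, $w$ and the earlier answers. If a call is a whole pass, then $M=1$. If it is the forward or backward evaluation of one operator, then $M=2N$. A budget of $T$ passes means $MT$ calls. A \emph{controller} draws samples, chooses calls, stores and compares answers, and updates the weights. These operations are exact, as the weight update is in~\cite{kong}. Only calls are counted.

A \emph{$K$-step method} starts at $w^{(1)}$ and computes $w^{(k+1)}$ as a fixed function of estimates $\hat u^{(1)},\dots,\hat u^{(k)}$ of $\bar u(w^{(1)}),\dots,\bar u(w^{(k)})$. This allows momentum, clipping and adaptive step sizes. Batch sizes $B_1,\dots,B_K$ form a \emph{$B$-schedule} if $B^{0.9}\le B_k\le B$ and $K\le\exp(B^{1/200})$. We measure accuracy by
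\begin{equation}\label{eq:E}
\cE:=\sum_{k=1}^K\frac{B_k}{S}\,\sqrt{B_k}\,\big\|\hat u^{(k)}-\bar u(w^{(k)})\big\|,\qquad S:=\sum_{k=1}^KB_k .
\end{equation}

\subsection{Assumptions}
\begin{assumption}[Smoothness]\label{as:smooth}
The gradient $\nabla\ell$ is $L$-Lipschitz, and $\ell(w^{(1)})-\ell^*\le\Delta_0$, where $\ell^*=\inf\ell$.
\end{assumption}
\begin{assumption}[Stochasticity]\label{as:grad}
For all $x$ and $w$, $\|u(x;w)\|\le G$ and $\E_x\|u(x;w)-\bar u(w)\|^2\le\sigma^2\le G^2$.
\end{assumption}
The bound $G$ follows from the bounded Jacobians assumed in~\cite{kong}. Fault-free minibatches use $S$ passes and give $\E\cE^2\le\sigma^2$. This is our benchmark.

\begin{assumption}[Faults]\label{as:fault}
The correct answer to a call is a deterministic function of its input. Calls are made in $MT$ time slots. Before each slot, an adversary declares it clean or faulty. The adversary knows the problem, the controller and the entire past, including all earlier coin tosses. The controller does not see the declaration, and then chooses its call, possibly with fresh coins. A clean slot returns the correct answer. In a faulty slot the adversary sees the call and returns any value. At most $Q=qMT$ slots are faulty.
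\end{assumption}
Thus the perturbations in~\eqref{eq:pass} may be biased, unbounded, and consistent across replays. Their times may follow any fixed pattern or react to the training history. We call the adversary \emph{targeted} if it may also see the call before declaring the slot faulty. That case is treated in Section~\ref{sec:cond}.

\begin{assumption}[PL condition]\label{as:pl}
For some $\mu\in(0,L]$ and all $w$, $\|\nabla\ell(w)\|^2\ge2\mu(\ell(w)-\ell^*)$.
\end{assumption}

Besides the Chernoff, Hoeffding and Azuma inequalities, we use two published facts.
\begin{itemize}
\item[(F1)] Throw balls independently into bins. The number of bins whose load is above a given threshold obeys the Chernoff bound for independent indicators. So does the number whose load is below a given threshold~\cite{dubhashi}.
\item[(F2)] Let a prior on $\theta$ have a smooth density that vanishes at the ends of an interval, with Fisher information $I_0$. If the observation has Fisher information at most $I$ on that interval, every estimator of $\theta$ has Bayes mean squared error at least $1/(I+I_0)$~\cite{gill}.
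\end{itemize}

\section{Error Correction Analysis}\label{sec:error}
The controller has three parts. Nested audits cancel the bias of wrong answers, provided these are sparse enough. Voting makes them sparse when faults are locally in the minority. Rollback handles the remaining periods.

Fix $q<1/2$, $M$ and a $B$-schedule. Put $\zeta=(1-2q)/8$ and $A_q=C\zeta^{-3}$ with $C$ large, and assume
\begin{equation}\label{eq:T}
A_qS\ln(2M)\le T\le 2A_qS\ln(2M).
\end{equation}
Time is divided into $n=\lfloor MT/b\rfloor$ \emph{blocks} of $b=\lceil B^{3/4}\rceil$ slots. For $0\le j\le J:=\lceil\frac18\log_2B\rceil$, define a tolerance, a mean number of votes, and a group size:
\begin{equation}\label{eq:par}
\tau_j=\frac{32^{-j}}{2M},\qquad r_j=\Big\lceil\frac3{\zeta^2}\ln\frac4{\tau_j}\Big\rceil,\qquad m_j=\Big\lfloor\frac b{2r_j}\Big\rfloor .
\end{equation}
Also set $s=\lceil B^{0.7}\rceil$, $r_*=\lceil B^{0.02}\rceil$, $H=\lfloor\log_2n\rfloor+1$ and $\Lambda=nm_0/M$.

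Throughout, $B$ is large in terms of $q$ and $M$. Then
\begin{equation}\label{eq:sizes}
n\ge B^{0.1},\quad H\le 2B^{1/200},\quad Hsr_*\le B^{0.73},\quad \tau_jm_j\ge B^{0.1},\quad \tau_Js\ge B^{0.07},\quad m_j\le2^{-J}B^{0.9}.
\end{equation}
We call an event \emph{negligible} if its conditional probability given the past is at most $\exp(-B^{0.01})$. A union of $O(n)$ negligible events has probability at most $B^{-2}$.

\subsection{Nested Audits}
Step $k$ has phases $j=0,\dots,J$. Phase $j$ consists of a list $I_{k,j}$ of \emph{items}. Its length is $2^{-j}B_k$ rounded up to a multiple of $m_j$, hence at most $2^{1-j}B_k$. An item $\iota$ of phase $0$ is an independent sample $x_\iota\sim\mathcal D$. An item $\iota$ of phase $j\ge1$ independently picks a uniform \emph{parent} $\iota^-\in I_{k,j-1}$ and inherits its sample.

For each item the gradient at $w^{(k)}$ is computed afresh and projected onto the ball of radius $G$. Call the result $\tilde u(\iota)$. The estimate $\hat u^{(k)}$ is the projection onto the same ball of
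\begin{equation}\label{eq:est}
z^{(k)}=\frac1{|I_{k,0}|}\sum_{\iota\in I_{k,0}}\tilde u(\iota)+\sum_{j=1}^J\frac1{|I_{k,j}|}\sum_{\iota\in I_{k,j}}\big(\tilde u(\iota)-\tilde u(\iota^-)\big).
\end{equation}
Let $e(\iota)=\tilde u(\iota)-u(x_\iota;w^{(k)})$, so that $\|e(\iota)\|\le2G$. Let $\bar e_{k,j}$ be its average over $I_{k,j}$, and let $\rho_{k,j}$ be the fraction of $I_{k,j}$ on which it is nonzero. Define
\[
\Sigma_{k,0}=\sum_{\iota\in I_{k,0}}\big(u(x_\iota;w^{(k)})-\bar u(w^{(k)})\big),\qquad
\Sigma_{k,j}=\sum_{\iota\in I_{k,j}}\frac{\bar e_{k,j-1}-e(\iota^-)}{\sqrt{\rho_{k,j-1}}}\quad(j\ge1),
\]
with $\Sigma_{k,j}=0$ if $\rho_{k,j-1}=0$.

\begin{lemma}\label{lem:dec}
Whatever values are computed,
\begin{equation}\label{eq:dec}
z^{(k)}-\bar u(w^{(k)})=\frac{\Sigma_{k,0}}{|I_{k,0}|}+\sum_{j=1}^J\sqrt{\rho_{k,j-1}}\,\frac{\Sigma_{k,j}}{|I_{k,j}|}+\bar e_{k,J}.
\end{equation}
\end{lemma}
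\begin{proof}
An item and its parent have the same sample, so $\tilde u(\iota)-\tilde u(\iota^-)=e(\iota)-e(\iota^-)$. The $j$th correction in~\eqref{eq:est} therefore equals $\bar e_{k,j}-\bar e_{k,j-1}+\sqrt{\rho_{k,j-1}}\,\Sigma_{k,j}/|I_{k,j}|$. The first average equals $\bar u(w^{(k)})+\Sigma_{k,0}/|I_{k,0}|+\bar e_{k,0}$. Adding these gives~\eqref{eq:dec}.
\end{proof}
Only the last and smallest phase contributes its mean error. The other phases enter through centered sums, so phase $0$ can afford a constant fraction of wrong items.

\subsection{Voting within a Block}
A block receives two lists of calls. The \emph{work list} is empty or has $m_j$ entries for some $j$. The \emph{check list} has at most $Hs$ entries. Put $r=r_j$ for work entries and $r=r_*$ for check entries. Each slot independently executes one entry, choosing each with probability $r/b$, and idles with the remaining probability. By~\eqref{eq:sizes}, these probabilities sum to at most one.

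The \emph{decoded answer} of an entry is its most frequent answer, with ties and empty votes resolved arbitrarily. Its \emph{agreement} is the number of occurrences of that answer divided by $r$. Let $\omega\in[0,1]$ be the largest number such that all check entries, and all but at most $\tau_jm_j$ work entries, have agreement at least $\omega$. The controller can compute $\omega$.

The block is \emph{sound} if all check entries, and all but at most $2\tau_jm_j$ work entries, are decoded correctly.

\begin{lemma}\label{lem:vote}
Let $\phi$ be the fraction of faulty slots in the block. Outside a negligible event, $\omega\ge1-\phi-\zeta$, and the block is sound whenever $\omega>\phi+\zeta$.
\end{lemma}
\begin{proof}
Each slot is declared before its entry is chosen. We may therefore generate the choices from two independent i.i.d.\ tapes, one read by faulty slots and one by clean slots. Fix $\phi\in\{0,1/b,\dots,1\}$. Call an entry \emph{atypical} if it occurs more than $(\phi+\zeta)r$ times in the first $\phi b$ symbols of the faulty tape, or fewer than $(1-\phi-\zeta)r$ times in the first $(1-\phi)b$ symbols of the clean tape.

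By Chernoff's bound, each of these two events has probability at most $\exp(-\zeta^2r/3)$. For work entries this is at most $\tau_j/4$. By (F1), more than $\tau_jm_j$ work entries are atypical with probability at most $2\exp(-\tau_jm_j/12)$. Some check entry is atypical with probability at most $2Hs\exp(-\zeta^2r_*/3)$. The union of these events over all $b+1$ values of $\phi$ is negligible.

A typical entry has agreement at least $1-\phi-\zeta$, which proves the first claim. If a typical entry is decoded wrongly, its agreement is at most $\phi+\zeta$. So if $\omega>\phi+\zeta$, every wrongly decoded entry is atypical or has agreement below $\omega$. This excludes all check entries and leaves at most $2\tau_jm_j$ work entries.
\end{proof}

\subsection{Rollback with Sampled Tests}
\textbf{The program.} Split each phase into groups of $m_j$ items. A group gives $M$ consecutive \emph{chunks}, the $i$th of which contains the $i$th call of each of its items. Place $M$ empty chunks at the start of each phase. The \emph{program} is the list of all these chunks, in order of steps and phases. Its length satisfies
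\begin{equation}\label{eq:P}
P\le\sum_{k,j}\frac{2M|I_{k,j}|}{m_j}\le\frac{16MS}{b}\sum_j2^{-j}r_j\le\frac{CMS\ln(2M)}{\zeta^2b}.
\end{equation}
The program is followed by infinitely many empty chunks. The controller keeps a stack of executed chunks together with their answers. The weights and the inputs of the next chunk are computed from the answers on the stack.

\textbf{Drawing items.} An \emph{attempt} at a phase begins when the last chunk of the preceding phase is pushed, and ends when that chunk is popped. The very first phase has a single attempt. The items of a group are drawn when they are first needed in an attempt. They are kept until the attempt ends, even if the group's own chunks are popped.

\textbf{Tests.} The \emph{damage} of a chunk of phase $j$ is the fraction of its stored answers that are wrong for their stored inputs, divided by $\tau_j$. Empty chunks have damage zero. The binary expansion of the stack height divides the stack into at most $H$ \emph{segments}, with lengths that are distinct powers of two and decrease towards the top. The damage of a segment is the average damage of its chunks.

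Every push creates one new segment, which ends at the new chunk. After the push, the controller draws $s$ independent \emph{probes} for this segment. A probe is a uniform chunk of the segment and a uniform call in that chunk. Its value is $1/\tau_j$ if the stored answer is wrong, where $j$ is the chunk's phase. Otherwise, or if the chunk is empty, its value is zero. The probes are kept as long as the new chunk stays on the stack.

Put $\nu=1/(2H)$. A segment of length $2^i$ \emph{passes} if the average value of its probes is at most
\[
\theta_i=2+(2i+1)\nu .
\]
A stack is \emph{valid} if all its segments pass. Since probes are kept, the validity of a prefix of the stack does not change while that prefix exists.

\textbf{The controller.} In each of the $n$ blocks it does the following.
\begin{enumerate}
\item Vote, with the next chunk as work list and the probes of the current segments as check list.
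\item Decide whether the stack is valid, treating the decoded check answers as correct.
\item With probability $(2\omega-1)_+$, \emph{act}: push the next chunk with its decoded answers if the stack was judged valid, and pop the top chunk otherwise.
\end{enumerate}
At the end it reads the estimates $\hat u^{(k)}$ from the stack. Missing estimates are set to zero.

\begin{lemma}\label{lem:stack}
With probability at least $1-B^{-2}$, the final stack contains the whole program, and
\begin{equation}\label{eq:rho}
\sum_{k=1}^KB_k\rho_{k,j}\le2\cdot16^{-j}\Lambda\qquad\text{for }j=0,\dots,J.
\end{equation}
\end{lemma}
\begin{proof}
\emph{Accuracy of the tests.} Probes are drawn after the segment's answers are fixed. Their values lie in $[0,1/\tau_J]$, and their mean is the segment's damage. By Chernoff's bound, except with probability $\exp(-c\nu^2\tau_Js)$, a segment of length $2^i$ passes if its damage is at most $\theta_i-\nu$, and fails if its damage exceeds $\theta_i+\nu$. This exception is negligible by~\eqref{eq:sizes}. We exclude it for all of the at most $n$ segments ever created, together with the exceptions of Lemma~\ref{lem:vote}.

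Two facts follow. First, every segment of a valid stack has damage at most $\theta_{H-1}+\nu=3$. Second, pushing a chunk of damage at most $2$ onto a valid stack gives a valid stack. Indeed, the new segment, of length $2^i$, consists of the new chunk and old segments of lengths $1,2,\dots,2^{i-1}$. Each of these parts has damage at most $2+2i\nu=\theta_i-\nu$, so the new segment passes.

\emph{Progress.} Let $\Phi$ be the number of valid nonempty prefixes of the stack minus the number of invalid ones. Every action changes $\Phi$ by $\pm1$. A sound block judges validity correctly and produces a chunk of damage at most $2$. Its action therefore adds a valid prefix or removes an invalid one, and $\Phi$ increases.

Let $Y_t=1$ if block $t$ is sound and acts, $Y_t=-1$ if it is unsound and acts, and $Y_t=0$ otherwise. Let $\bar Y_t$ be the conditional mean of $Y_t$ just before the coin of step~3 is tossed, and let $\phi_t$ be the block's fraction of faulty slots. We claim that
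\begin{equation}\label{eq:drift}
\bar Y_t\ge1-2\phi_t-2\zeta .
\end{equation}
For a sound block, $\bar Y_t\ge2\omega-1$, and Lemma~\ref{lem:vote} gives the claim. For an unsound block, that lemma gives $1-\phi_t-\zeta\le\omega\le\phi_t+\zeta$. Hence $\phi_t+\zeta\ge1/2$, and $-\bar Y_t=(2\omega-1)_+\le2\phi_t+2\zeta-1$.

By Azuma's inequality, $\sum_t(Y_t-\bar Y_t)\ge-\zeta n$ outside a negligible event. Also $\sum_t\phi_t\le q(n+1)$. At the end, therefore,
\[
\Phi\ge\sum_tY_t\ge(1-2q-3\zeta)n-1\ge4\zeta n\ge P,
\]
where the last step uses~\eqref{eq:T} and~\eqref{eq:P}.

\emph{Counting errors.} There are at least $P$ valid nonempty prefixes, so one has length at least $P$. Its length is at most $n$, so the program has total damage at most $3n$. The chunks with phase index $j$ thus contain at most $3nm_j\tau_j\le2\cdot32^{-j}\Lambda$ wrong answers. An item whose $M$ answers are all correct has $e(\iota)=0$. Since $B_k\le2^j|I_{k,j}|$, we obtain~\eqref{eq:rho}.
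\end{proof}
The bound~\eqref{eq:drift} is linear in $\phi_t$. Only the total number of faults matters, however they are arranged into bursts.

\subsection{Accuracy of the Surviving Gradients}
The items on the final stack are not independent, because the adversary influences which attempts survive. The next lemma limits the effect of this selection. Let $V_j^2=\sum_k\|\Sigma_{k,j}\|^2$, where the sum runs over the phases completed on the final stack.

\begin{lemma}\label{lem:select}
For every $j$, $\E V_j^2\le4G^2\Lambda$.
\end{lemma}
\begin{proof}
For each attempt at a phase with index $j$, form the partial sum of the terms defining $\Sigma_{k,j}$ over the items drawn so far. During an attempt, $w^{(k)}$ and the answers of the preceding phase are fixed. Given the past, each new term therefore has mean zero and second moment at most $4G^2$.

Let $X$ be the sum of the squared norms of these partial sums over \emph{all} attempts, including abandoned ones. Each draw increases $X$ by at most $4G^2$ in conditional expectation. Charge each group drawn to the first pushes, in the same attempt, of the $M$ chunks that precede it. No push is charged twice, so at most $m_jn/M\le\Lambda$ items are drawn. At the end, $\E X\le4G^2\Lambda$ and $V_j^2\le X$.
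\end{proof}

\begin{theorem}[Threshold theorem]\label{thm:main}
Suppose Assumptions~\ref{as:grad} and~\ref{as:fault} hold with $q<1/2$, and $B\ge B_0(q,M)$. For every $K$-step method, every $B$-schedule and every $T$ satisfying~\eqref{eq:T}, the controller produces a trajectory of the method with
\[
\|\cE\|_{L^2}\le20A_qG .
\]
\end{theorem}
\begin{proof}
Projection does not increase the distance to $\bar u(w^{(k)})$. On the event of Lemma~\ref{lem:stack}, multiply~\eqref{eq:dec} by $B_k^{3/2}$, take norms and sum over $k$. Using $|I_{k,j}|\ge2^{-j}B_k$, $\|\bar e_{k,J}\|\le2G\rho_{k,J}$ and the Cauchy--Schwarz inequality, we get
\begin{equation}\label{eq:CS}
S\cE\le\sqrt S\,V_0+\sum_{j=1}^J2^j\Big(\sum_kB_k\rho_{k,j-1}\Big)^{1/2}V_j+2G\sqrt B\sum_kB_k\rho_{k,J}.
\end{equation}
Apply~\eqref{eq:rho}, Lemma~\ref{lem:select} and $16^{-J}\le B^{-1/2}$. On this event, the right side has $L^2$ norm at most
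\[
2G\sqrt{S\Lambda}+8\sqrt2\,G\Lambda\sum_{j\ge1}2^{-j}+4G\Lambda\le18A_qGS,
\]
because $\Lambda\le T/(2r_0)\le A_qS$. We always have $\cE\le2G\sqrt B$, so the complementary event adds at most $2G/\sqrt B$ to $\|\cE\|_{L^2}$.
\end{proof}

\begin{remark}
With $M=2N$, almost half of all operator evaluations may be faulty. An unprotected deep model could then have a fault in every pass. The batch size needs to be only polylogarithmic in the number of steps.
\end{remark}

\subsection{Rare Faults}
When faults are rare, both the cost and the accuracy approach their fault-free values.

\begin{theorem}\label{thm:rare}
There are absolute constants $q_0,C_1,C_2>0$ with the following property. Suppose Assumptions~\ref{as:grad} and~\ref{as:fault} hold with $M=1$ and $0<q\le q_0$, and $B\ge B_0(q)$. For every $K$-step method and every $B$-schedule, a controller using $T=\lceil(1+C_1\sqrt q)S\rceil$ passes achieves
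\[
\E\cE^2\le\sigma^2+C_2\sqrt q\,G^2 .
\]
\end{theorem}
\begin{proof}
Put $\alpha=\sqrt q$, $\zeta=1/8$ and $\tau_j=\alpha^832^{-j}$ for $j\ge1$. Omit the empty chunks at the start of each phase, and change the phases as follows. Phase lengths are again rounded up to whole chunks.
\begin{itemize}
\item Phase $0$ has $B_k$ items, in chunks of $b$. Each call is made once. These chunks have damage zero by definition, and probes in them have value zero.
\item Phase $1$ has $\alpha B_k$ items, in chunks of $m_1=\lfloor b/17\rfloor$. A chunk is executed in $17$ sweeps and decoded by majority. Each slot of a sweep picks uniformly among the entries not yet executed in that sweep.
\item Phase $j\ge2$ has $\alpha^22^{-j}B_k$ items. It uses the earlier vote, with $r_j,m_j$ computed from the new $\tau_j$ as in~\eqref{eq:par}.
\end{itemize}
Phases $0$ and $1$ now share one attempt, which ends only when the last chunk of the preceding step is popped. Until then their items are kept. So are the first answers obtained for phase $0$, which are reused if a chunk is pushed again.

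A block consists of $b$ slots for the work list and a separate vote of $\lceil\alpha b\rceil$ slots for the check list. Thus $n=\lfloor T/(b+\lceil\alpha b\rceil)\rfloor$. The controller always acts.

\emph{Soundness.} We show that, outside a negligible event, a block with at most $\alpha b/8$ faults is sound, meaning that its checks are decoded correctly and its chunk has damage at most $2$. For the checks and for phases $j\ge2$, the proof of Lemma~\ref{lem:vote} applies with $\phi\le1/8$. It gives $\omega\ge3/4>\phi+\zeta$.

For phase $1$, write $m=m_1$ and fix, before a sweep, a set of $am$ entries. By Hoeffding's bound for sampling without replacement, its density among the remaining entries stays below $a+m^{-1/4}$ while at least $m^{3/4}$ entries remain. Faults are declared before the choices. By Azuma's inequality, at most $a\alpha b/8+3m^{3/4}$ faults of the sweep therefore fall on the set. Both statements fail with negligible probability.

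Apply this successively to any nine given sweeps. The fraction of entries hit in all nine is at most $(3\alpha)^9+O(m^{-1/4})$. A wrong majority requires nine hits. The wrong fraction is thus at most $2^{17}(3\alpha)^9+O(m^{-1/4})\le2\tau_1$, for small $q_0$ and large $B$.

\emph{Progress.} At most $8\alpha T/b$ blocks have more than $\alpha b/8$ faults. As in Lemma~\ref{lem:stack}, with probability at least $1-B^{-2}$,
\[
\Phi\ge n-16\alpha T/b\ge(1-O(\alpha))T/b .
\]
Since $\sum_{j\ge2}\alpha^22^{-j}r_j=O(\alpha)$ and $K(J+1)=o(S/b)$, the program has length $P\le(1+O(\alpha))S/b$. Choose $C_1$ large and then $q_0$ small. Then $\Phi\ge P$, and the total damage is at most $3n$. For $j\ge1$ we have $|I_{k,j}|\ge\alpha^22^{-j}B_k$ and $nm_j\le T$, so
\begin{equation}\label{eq:rho2}
\sum_kB_k\rho_{k,j}\le3\alpha^616^{-j}T .
\end{equation}

\emph{Error.} Let $U_k$ be $B_k$ times the sum of the terms $j=0$ and $j=1$ in~\eqref{eq:dec}. Within one attempt, $U_k$ is a sum of martingale differences. Each phase-$0$ draw contributes variance at most $\sigma^2$, and there are at most $T$ such draws overall. The phase-$1$ draws of an attempt contribute in total at most
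\[
4G^2\rho_{k,0}B_k^2/|I_{k,1}|\le4G^2\alpha^{-1}\rho_{k,0}|I_{k,0}| .
\]
Here $\rho_{k,0}|I_{k,0}|$ counts the wrong phase-$0$ items of that attempt. Across all attempts these come from distinct faulty slots, so they number at most $qT$. Summing over attempts as in Lemma~\ref{lem:select} gives $\E\sum_k\|U_k\|^2\le(\sigma^2+4\alpha G^2)T$.

For $j\ge2$, the same lemma's proof gives $\E V_j^2\le4G^2T$, since a block draws at most $b$ items. Repeat~\eqref{eq:CS}, with $\alpha^{-2}2^j$ in place of $2^j$ for $j\ge2$, and use~\eqref{eq:rho2}. The terms $j\ge2$ and the last term have total $L^2$ norm $O(\alpha GT)$. Including the failure event,
\[
\|\cE\|_{L^2}\le\sqrt{(\sigma^2+4\alpha G^2)T/S}+O(\alpha G).
\]
Squaring proves the theorem.
\end{proof}

\section{Convergence with a Constant Fraction of Faults}\label{sec:conv}
Put $S^*=T/(A_q\ln(2M))$. Let $g^{(k)}=\hat u^{(k)}+\nabla\mathcal R(w^{(k)})$ and $\epsilon_k=\|g^{(k)}-\nabla\ell(w^{(k)})\|$.

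\subsection{Convergence with Non-Convex Objectives}
\begin{theorem}\label{thm:nc}
Suppose Assumptions~\ref{as:smooth}--\ref{as:fault} hold with $q<1/2$. For all large $T$, normalized gradient descent run by the controller satisfies
\[
\E\Big[\Big(\frac1K\sum_{k=1}^K\|\nabla\ell(w^{(k)})\|\Big)^2\Big]\le C_q(L\Delta_0+G^2)\sqrt{\frac{\ln(2M)}T}.
\]
\end{theorem}
\begin{proof}
Take $K=B=B_k=\lfloor\sqrt{S^*}\rfloor$, so that~\eqref{eq:T} holds. Let $w^{(k+1)}=w^{(k)}-\gamma g^{(k)}/\|g^{(k)}\|$, with no move if $g^{(k)}=0$. The inner product of $\nabla\ell(w^{(k)})$ with the normalized direction is at least $\|g^{(k)}\|-\epsilon_k\ge\|\nabla\ell(w^{(k)})\|-2\epsilon_k$. Smoothness gives the standard inequality
\[
\ell(w^{(k+1)})\le\ell(w^{(k)})-\gamma\|\nabla\ell(w^{(k)})\|+2\gamma\epsilon_k+L\gamma^2/2 .
\]
Summing with $\gamma=\sqrt{2\Delta_0/(LK)}$ yields
\[
\frac1K\sum_k\|\nabla\ell(w^{(k)})\|\le\sqrt{2L\Delta_0/K}+2\cE/\sqrt B .
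\]
Square this and apply Theorem~\ref{thm:main}.
\end{proof}

\begin{remark}
The criterion is the square of the average gradient norm, whereas~\cite{kong} averages the squares. A uniformly chosen iterate $\hat w$ has $\E\|\nabla\ell(\hat w)\|=O(T^{-1/4})$, which is the usual guarantee of fault-free SGD.
\end{remark}

\subsection{Convergence with the PL Condition}
\begin{theorem}\label{thm:pl}
Suppose Assumptions~\ref{as:smooth}--\ref{as:pl} hold with $q<1/2$. For all large $T$, gradient descent run by the controller satisfies
\[
\E\big[\ell(w^{(K+1)})-\ell^*\big]\le\frac{\Delta_0}T+C_q\frac{L^2G^2}{\mu^3}\cdot\frac{\ln(2M)}T .
\]
\end{theorem}
\begin{proof}
Let $\lambda=e^{-\mu/L}$, $K=\lceil(L/\mu)\ln T\rceil$ and $B_k=\lceil\max\{B\lambda^{(K-k)/3},B^{0.9}\}\rceil$. Take the largest integer $B$ for which $S\le S^*$. For large $T$ this is a $B$-schedule, \eqref{eq:T} holds, and $S\le C(L/\mu)B$.

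With $w^{(k+1)}=w^{(k)}-g^{(k)}/L$, smoothness gives
\[
\ell(w^{(k+1)})\le\ell(w^{(k)})-\frac{\|\nabla\ell(w^{(k)})\|^2}{2L}+\frac{\epsilon_k^2}{2L}.
\]
By the PL condition and $\lambda^{K-k}\le(B_k/B)^3$,
\[
\ell(w^{(K+1)})-\ell^*\le\lambda^K\Delta_0+\frac1{2L}\sum_k\lambda^{K-k}\epsilon_k^2\le\frac{\Delta_0}T+\frac{S^2\cE^2}{2LB^3}.
\]
Now use $S^2/B^3\le C(L/\mu)^3/S$ and Theorem~\ref{thm:main}.
\end{proof}

\section{Conditions Necessary for Convergence under Faults}\label{sec:cond}
All lower bounds use the scalar problems
\begin{equation}\label{eq:hard}
\mathcal F(x;w)=-Z(x)w,\qquad\mathcal R(w)=w^2/2,\qquad Z(x)\in\{-1,1\},
\end{equation}
with $\mathcal D$ uniform on $T^4$ samples and $w^{(1)}=0$. They satisfy Assumptions~\ref{as:smooth}, \ref{as:grad} and~\ref{as:pl} with $L=\mu=G=\sigma=\Delta_0=1$. If $\bar Z$ is the mean of $Z$, then $|\nabla\ell(w)|=|w-\bar Z|$ and $\ell(w)-\ell^*=(w-\bar Z)^2/2$.

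A call reveals at most one sign, and our adversaries only flip that sign. Each bound says that for every controller, with output $\hat w$, some problem and some adversary force the stated error. We may assume $|\hat w|\le1$. When the $Z(x)$ are drawn i.i.d., $\bar Z$ is within $T^{-2}$ of $\E Z$ in $L^2$, so it suffices to bound the error in estimating $\E Z$.

\subsection{Admissible Fault Budgets}
\begin{theorem}\label{thm:budget}
\begin{enumerate}
\item[(a)] If $Q\ge\lceil MT/2\rceil$, every controller can be forced to have $\E|\hat w-\bar Z|\ge1$.
\item[(b)] Let $M=1$, $1\le Q\le T$ and $T$ large. Suppose that the adversary is targeted, or that the controller never calls the same sample twice. Then it can be forced to have $\E|\hat w-\bar Z|\ge cQ/T$.
\item[(c)] Let $M=1$. Clipped minibatches of fresh samples attain the order $T^{-1/2}$ of Theorem~\ref{thm:nc} if $Q=O(T^{3/4})$, and the order $T^{-1}$ of Theorem~\ref{thm:pl} if $Q=O(T^{1/2})$, even against a targeted adversary.
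\end{enumerate}
\end{theorem}
\begin{proof}
(a) Answer as if $Z\equiv1$ in the first half of the slots and as if $Z\equiv-1$ in the second half. This is within budget for both problems, and $|\hat w-1|+|\hat w+1|\ge2$.

(b) We use the two-point argument for contamination models~\cite{huber}. Let $\theta=Q/(8T)$, and draw the $Z(x)$ i.i.d.\ with mean $\chi\theta$, where $\chi=\pm1$. Let $Z'(x)=-\chi$ with probability $\theta/(1+\theta)$, and $Z'(x)=Z(x)$ otherwise. For either $\chi$, the $Z'(x)$ are independent uniform signs.

A targeted adversary always answers according to $Z'$. The transcript then depends on $Z$ only through $Z'$, and $\Pr(Z(x)\ne Z'(x)\mid Z')\le\theta$. The expected number of faults is thus at most $\theta T=Q/8$. If samples are never repeated, the same transcript law and the same bound arise under Assumption~\ref{as:fault}: declare each slot faulty with probability $\theta/(1+\theta)$, and answer $-\chi$ there.

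Stop the adversary when its budget runs out. By Markov's inequality this changes the transcript with probability at most $1/8$. For one value of $\chi$, we then have $\chi\hat w\le0$ with probability at least $3/8$, so $\E|\hat w-\chi\theta|\ge3\theta/8$.

(c) Project each answer onto the ball of radius $G$ and average. If batch $k$ has $Q_k$ faults, its average moves by at most $2GQ_k/B_k$. Hence $\|\cE\|_{L^2}\le\sigma+2GQ\sqrt B/S$. Use the schedules of Section~\ref{sec:conv} with $S^*=T$, for which $B=\Theta(\sqrt T)$ and $B=\Theta(T)$ respectively. The stated budgets give $\|\cE\|_{L^2}=O(1)$, which is all that those proofs require.
\end{proof}

\begin{table}[ht]
\centering
\caption{Number of faulty passes, out of $T$, that preserves the error-free rate. The PL rate is $\ln T/T$ in the first row and $1/T$ in the others.}\label{tab}
\medskip
\begin{tabular}{lcc}
\toprule
Setting & Non-convex & PL condition\\
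\midrule
SGD, sufficient conditions of~\cite{kong} & $O(T^{1/2})$ & $O(1)$\\
Best method without replay, or with targeted faults & $\Theta(T^{3/4})$ & $\Theta(T^{1/2})$\\
Best method under Assumption~\ref{as:fault} & $qT$ iff $q<1/2$ & $qT$ iff $q<1/2$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Unavoidable Overhead}
\begin{theorem}\label{thm:lower}
Fix $0<q<1/2$, and let $R_T$ be the minimax value of $\E(\hat w-\bar Z)^2$ under Assumption~\ref{as:fault}.
\begin{enumerate}
\item[(a)] For $M=1$, $\ \liminf_{T\to\infty}TR_T\ge1+4(1-2q)\sqrt{q(1-q)}$.
\item[(b)] For $M=2N$ and $N\ge2$, $\ \liminf_{T\to\infty}TR_T\ge c_q\ln N$.
\end{enumerate}
\end{theorem}
\begin{proof}
Both adversaries declare slots faulty independently, at a fixed rate below $q$. They exceed the budget with probability $e^{-\Omega(T)}$, so stopping them at the budget does not affect the limits.

(a) Fix $0<p<p'<q$ and put $v=\sqrt{p(1-p)}$. Independently for each sample, draw signs $(Z',Z)$ with
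\[
\Pr(Z'=a)=\frac{1+a\theta}2,\qquad\Pr(Z\ne Z'\mid Z'=a)=p-a\theta v .
\]
Then $\E Z=(1-2p+2v)\theta$. The adversary answers $Z'(x)$ to the first call on $x$, and answers later calls truthfully. To do this it declares faults at rate $p'$, and flips a faulty first call with probability $\Pr(Z'\ne Z\mid Z)/p'$. This ratio is at most one for small $\theta$.

Each call reveals $Z'(x)$, or $Z(x)$ given $Z'(x)$, or nothing new. In the first two cases its conditional Fisher information about $\theta$ is $1+o(1)$ as $\theta\to0$. The transcript therefore has information at most $(1+o(1))T$. Apply (F2) with a prior on $[-T^{-1/4},T^{-1/4}]$ that has $I_0=O(\sqrt T)$. This gives
\[
\liminf TR_T\ge(1-2p+2v)^2=1+4(1-2p)v .
\]
Let $p\uparrow q$.

(b) We adapt the noisy parity example of~\cite{feige}. Realize~\eqref{eq:hard} by $f_1=-\beta_1(x)w$ and $f_i=\beta_i(x)y_{i-1}$ for $i\ge2$, with signs $\beta_i(x)$. Then $Z=\prod_i\beta_i$, and a forward or backward call reveals at most one $\beta_i(x)$. Draw the vectors $\beta(x)$ independently with probabilities $2^{-N}(1+\theta\prod_i\beta_i)$, so that $\E Z=\theta$. Flip each answer with probability $p=q/2$. Let $P_\theta$ be the law of the transcript, and put $\kappa=\ln((1-p)/p)$.

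Under $P_0$ the signs are independent given the transcript. A sign that was read $t_i$ times has posterior mean of absolute value at most $\tanh(\kappa t_i/2)\le1-e^{-\kappa t_i}$. Let $\Pi_x$ be the product of the $N$ posterior means for sample $x$. Then $dP_\theta/dP_0=\prod_x(1+\theta\Pi_x)$.

A sample with fewer than $N$ calls has $\Pi_x=0$, so at most $2T$ samples have $\Pi_x\ne0$. If a sample has at most $N\ln N/(2\kappa)$ calls, Jensen's inequality gives
\[
|\Pi_x|\le\exp\Big(-\sum_ie^{-\kappa t_i}\Big)\le e^{-\sqrt N}.
\]
At most $4\kappa T/\ln N$ samples have more calls. Hence $\sum_x\Pi_x^2\le C_qT/\ln N$ on every transcript. For $|\theta|\le1/2$,
\[
\mathrm{KL}(P_0\|P_\theta)+\mathrm{KL}(P_0\|P_{-\theta})=-\E_0\sum_x\ln(1-\theta^2\Pi_x^2)\le\frac{2C_q\theta^2T}{\ln N}.
\]
Take $\theta^2=c_q\ln N/T$ with $c_q$ small. By Pinsker's inequality, $P_\theta$ and $P_{-\theta}$ are within total variation distance $1/2$. Under one of them $\hat w$ fails to have the sign of $\E Z$ with probability at least $1/4$. The mean squared error is then at least $\theta^2/4$.
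\end{proof}
Theorem~\ref{thm:rare} with $K=1$ matches part (a), so the optimal factor is $1+\Theta(\sqrt q)$ as $q\to0$. Theorem~\ref{thm:pl} matches part (b), so the optimal rate on these problems is $\Theta(\ln N/T)$.

\section{Conclusion and Future Works}\label{sec:end}
With replay, stochastic optimization keeps its error-free rate exactly when the fault rate is below one half. The cost factor is independent of the length of training, grows logarithmically with depth, and tends to one as faults become rare.

The results are asymptotic, and we have not implemented the controller. Its constants are large, and it stores past iterates and answers in reliable memory. The dependence on $1-2q$ and on $L/\mu$ is not optimized. Two further questions remain open. First, our estimates are accurate in norm but need not be unbiased, so the rates are proved for growing batches and not for batch size one. Second, voting needs exactly reproducible calls, and it is not known whether the threshold stays at $1/2$ when every call also carries random rounding noise.

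\end{document}
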